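\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\allowdisplaybreaks
\newcommand{\T}{{\mathrm T}}
\newcommand{\R}{\mathbb R}
\newcommand{\cF}{\mathcal F}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cD}{\mathcal D}
\newcommand{\cC}{\mathcal C}
\newcommand{\cK}{\mathcal K}
\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{Convergence and Complexity of the Augmented Lagrangian Method for Orthogonal Deep Feedforward Networks without Regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
OrthALM is an augmented Lagrangian method, with closed-form block updates, for training ReLU and leaky ReLU networks whose weights lie on Stiefel manifolds. Wang and Xu proved that its accumulation points are Karush--Kuhn--Tucker (KKT) points when the biases and pre-activations are regularized. We remove the regularization and strengthen the conclusion. If the penalty parameter $\beta_k$ is kept above a multiple of $k^2/\epsilon_k$, where $\epsilon_k$ is the inner tolerance, then the whole sequence has finite length and converges to a KKT point. This holds for every data set, architecture and feasible starting point, and boundedness of the iterates is part of the conclusion. For an explicit range of parameters, the entire run needs $\mathcal O(\epsilon^{-2})$ closed-form sweeps to reach KKT residual $\epsilon$. The penalty growth is sharp up to the factor $k^2$: on a two-layer example, the iterates fail to converge from every starting point whenever $\beta_k\epsilon_k\to0$. The same example shows that the single-sweep variant OrthADMM is not globally convergent for any penalty parameter, which answers a question of Wang and Xu.
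\end{abstract}

\noindent\textbf{Keywords:} Stiefel manifold, Orthogonal deep feedforward networks, Augmented Lagrangian method, \L ojasiewicz inequality, Iteration complexity

\smallskip
\noindent\textbf{MSC Classification:} 90C26, 90C30, 65K05, 68T07

\section{Introduction}

Orthogonality of the weight matrices is used to control the capacity of deep networks \cite{huang,li}. Given inputs $X=[x_1,\dots,x_m]\in\R^{n_0\times m}$ and outputs $Y=[y_1,\dots,y_m]\in\R^{n_L\times m}$, an $L$-layer orthogonal deep feedforward network (OrthDFN) is trained by solving
\begin{equation}\label{eq:net}
\min_{W_l\in\cM_l,\ b_l\in\R^{n_l}}\ \frac1m\sum_{i=1}^m\big\|\sigma\big(W_L\sigma(\cdots\sigma(W_1x_i+b_1)\cdots)+b_L\big)-y_i\big\|^2 .
\end{equation}
Here $\cM_l$ is the manifold of $n_l\times n_{l-1}$ matrices with orthonormal columns if $n_l\ge n_{l-1}$, and with orthonormal rows otherwise. The activation $\sigma(u)=\max\{u,\alpha u\}$ acts entrywise. It is the ReLU for $\alpha=0$ and the leaky ReLU for $0<\alpha<1$.

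\subsection{Motivation and Related Work}

Splitting methods replace the nested function in \eqref{eq:net} by auxiliary variables and equality constraints \cite{mac}. Augmented Lagrangian methods of this type were developed for leaky ReLU networks in \cite{liu} and for recurrent networks in \cite{wzc}, the latter with a penalty rule based on \cite{cglye}. Wang and Xu \cite{wx} introduced OrthALM for OrthDFNs, and theirs is the closest result to ours. After adding positive quadratic regularizers on the biases and pre-activations, they prove that an accumulation point exists and that each accumulation point is a KKT point of the regularized problem.

That theorem does not cover \eqref{eq:net} itself, because its proof needs compact level sets. It does not say whether the iterates converge. Nor does it bound the total work: the $\mathcal O(\epsilon^{-2})$ estimate in \cite{wx} concerns one inner loop, and its constant grows like the square of the penalty parameter. Wang and Xu also leave open the global convergence of OrthADMM, their method for the unregularized problem.

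Convergence of a whole sequence is usually derived from the Kurdyka--\L ojasiewicz inequality \cite{kurdyka,abs}; see \cite{zeng} for networks with a fixed penalty. Xu, Li and Pong \cite{xlp} allow growing penalties, for weakly convex potentials and bounded iterates. Tao \cite{tao} allows vanishing smoothing of a convex term over a compact set. On the complexity side, $\mathcal O(\epsilon^{-5/2})$ iterations suffice for a class of nonsmooth composite problems \cite{ldhc}, and $\mathcal O(\epsilon^{-4}\log\epsilon^{-1})$ for C-stationarity under complementarity constraints \cite{wtmp}. The order $\mathcal O(\epsilon^{-2})$ has been reached by ADMM under a normal compatibility condition \cite{sdh}, and for level-bounded prox-regular problems under subtransversality \cite{lycm}. The last paper also proves convergence of the iterates, and shows that ADMM can fail when subtransversality is weakened. These results do not apply to OrthALM. In particular, \eqref{eq:net} is in general neither level-bounded nor weakly convex.

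Our proofs adapt several known ideas. The curve argument in Lemma~\ref{lem:loj} is Kurdyka's \cite{kurdyka}. Gradient inequalities weighted by the norm of the point appear in \cite{dg}, length bounds that are uniform in the starting point in \cite{josz}, and bounded reparameterizations of ReLU networks in \cite{jk}.

\subsection{Problem Reformulation}

We use the splitting of \cite{wx}. Let $\Theta=(W,Z,b,V,U)$ collect the variables of all layers, where $U_l,V_l\in\R^{n_l\times m}$ and $V_0=X$. Let $\cD=\{\Theta: Z_l\in\cM_l\text{ for all }l\}$, and let $E(\Theta)$ be the tuple of residuals
\[
E_{1,l}=W_lV_{l-1}+b_l1_m^\T-U_l,\qquad E_{2,l}=V_l-\sigma(U_l),\qquad E_{3,l}=W_l-Z_l .
\]
(In \cite{wx} a wide $Z_l$ is stored as its transpose, which changes nothing.) We consider
\begin{equation}\label{eq:P}
\min_{\Theta\in\cD}\ \cF(\Theta):=\frac1m\|V_L-Y\|^2+\frac{\lambda_1}2\|b\|^2+\frac{\lambda_2}2\|U\|^2\qquad\text{s.t.}\quad E(\Theta)=0,
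\end{equation}
with $\lambda_1,\lambda_2\ge0$. The analysis in \cite{wx} requires $\lambda_1,\lambda_2>0$, whereas \eqref{eq:net} is the case $\lambda_1=\lambda_2=0$. In that case $\cF$ is constant along feasible rays: if a hidden neuron is active on every sample, its bias can be increased at will and compensated in the next layer.

\subsection{Contributions}

Write $\beta_k$ for the penalty parameter and $\epsilon_k$ for the geometrically decreasing inner tolerance. We keep the block updates and multiplier updates of OrthALM. We use an inner stopping test that remains meaningful without regularization, and we allow a prescribed lower bound, or floor, on $\beta_k$.

\begin{itemize}
\item \textbf{Convergence without Regularization:} With the floor $\beta_k\ge\gamma k^2/\epsilon_k$, for any $\gamma>0$, the iterates have total length at most $C(1+\|\Theta^0\|)$ and converge to a KKT point of \eqref{eq:P}, for all $\lambda_1,\lambda_2\ge0$ (Theorem~\ref{thm:main}). A slightly larger floor gives R-linear convergence. Without a floor, the KKT residual still tends to zero along the whole sequence and the objective values converge (Theorem~\ref{thm:sub}).

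\item \textbf{Total Complexity:} For an explicit range of parameters, $\mathcal O(\epsilon^{-2})$ sweeps, counted over all inner loops, bring stationarity and feasibility of the current outer iterate below $\epsilon$ (Theorem~\ref{thm:main}). No regularity condition is assumed.

\item \textbf{Sharpness:} There is an instance of \eqref{eq:net} on which OrthALM never converges if $\beta_k\epsilon_k\to0$. This happens under the original penalty rule for an open set of its parameters. On the same instance, OrthADMM fails for every penalty parameter and every starting point (Theorem~\ref{thm:neg}).
\end{itemize}

The constant in our complexity bound comes from a \L ojasiewicz inequality. It depends on the data and the architecture and is not explicit, so it is a different kind of bound from one expressed through Lipschitz constants alone. Its dependence on the norm of the starting point is explicit.

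\subsection{Organization}

Section~\ref{sec:kkt} gives the KKT conditions, two lemmas about them, and the algorithms. Section~\ref{sec:conv} analyzes the inner loop and then the outer loop. Section~\ref{sec:neg} contains the example, and Section~\ref{sec:end} concludes.

\subsection{Notation and Terminology}

The Euclidean norm of a vector, matrix or tuple is $\|\cdot\|$, the entrywise product is $\odot$, and $1_m$ is the vector of ones. The orthogonal projection onto the tangent space of $\cM_l$ at $Z_l$ is $\Pi_{Z_l}$. The letters $C,c$ denote positive constants that may change from line to line. They may depend on the problem and on the inputs of Algorithm~\ref{alg} other than $\Theta^0$, but not on $\Theta^0$ or the iteration counters.

We use the following facts \cite{bcr,vdd}. Sets and maps defined from semialgebraic ones by first-order formulas are semialgebraic, and a semialgebraic family of nonempty sets has a semialgebraic selection. A semialgebraic set has finitely many connected components, each connected by continuous semialgebraic paths. A semialgebraic function on an interval is $C^1$ with locally constant sign outside a finite set. If it is bounded on $(0,t_0)$, then for small $t$ it is a convergent power series in $t^{1/p}$ for some integer $p\ge1$.

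\section{KKT Conditions and Algorithm Framework}\label{sec:kkt}

\subsection{KKT Conditions of Problem \eqref{eq:P}}

The Lagrangian is $\cF(\Theta)+\langle\Lambda,E(\Theta)\rangle$. For $\omega\in\R$, the limiting subdifferential of $-\omega\sigma$ at $u$ consists of the numbers $-s\omega$ with
\begin{equation}\label{eq:adm}
(u\ge0,\ s=1)\quad\text{or}\quad(u\le0,\ s=\alpha)\quad\text{or}\quad(u=0,\ \omega\le0,\ \alpha\le s\le1).
\end{equation}
We call a tuple of slopes $S=(S_l)$ \emph{admissible} for $(\Theta,\Lambda)$ if corresponding entries $(u,\omega,s)$ of $(U_l,\Lambda_{2,l},S_l)$ always satisfy \eqref{eq:adm}. This is a closed semialgebraic condition. The stationarity mapping of \cite{wx} is the set of tuples $G=G(\Theta,\Lambda,S)$, with $S$ admissible, given by
\begin{equation}\label{eq:G}
\begin{aligned}
G^W_l&=\Lambda_{1,l}V_{l-1}^\T+\Lambda_{3,l},& G^Z_l&=-\Pi_{Z_l}(\Lambda_{3,l}),\\
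G^b_l&=\lambda_1b_l+\Lambda_{1,l}1_m,& G^U_l&=\lambda_2U_l-\Lambda_{1,l}-S_l\odot\Lambda_{2,l},\\
G^V_l&=\Lambda_{2,l}+W_{l+1}^\T\Lambda_{1,l+1}\quad(l<L),\qquad& G^V_L&=\Lambda_{2,L}+\tfrac2m(V_L-Y).
\end{aligned}
\end{equation}

\begin{definition}
For $\Theta\in\cD$, the KKT residual is $\res(\Theta,\Lambda)=\|E(\Theta)\|+\min_S\|G(\Theta,\Lambda,S)\|$, the minimum being over admissible $S$. We call $\Theta$ a KKT point of \eqref{eq:P} if $\res(\Theta,\Lambda)=0$ for some $\Lambda$.
\end{definition}

These are the KKT points of \cite{wx}. The function $\res$ is lower semicontinuous, since admissibility is closed and $S$ is bounded.

To replace compactness of level sets, we attach to each $\Theta$ a \emph{recentered point} $\tilde\Theta$, which the algorithm never computes. If $\lambda_1+\lambda_2>0$, let $\tilde\Theta=\Theta$. Otherwise define $t_l\in\R^{n_l}$ as follows: its $i$th entry is the point nearest to $0$ in the convex hull of the entries of row $i$ of $U_l$. In $t_L$, replace by $0$ every entry at which $\sigma$ is nonzero. Put $t_0=0$, keep $W$ and $Z$, and set
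\[
\tilde U_l=U_l-t_l1_m^\T,\qquad \tilde V_l=V_l-\sigma(t_l)1_m^\T,\qquad \tilde b_l=b_l-t_l+W_l\sigma(t_{l-1}).
\]

\begin{lemma}\label{lem:center}
For each $H>0$ there is a constant $C_H$ such that the following statements hold for all $\Theta\in\cD$ with $\cF(\Theta)\le H$ and $\|E(\Theta)\|\le H$.
\begin{enumerate}
\item $\cF(\tilde\Theta)=\cF(\Theta)$, $E(\tilde\Theta)=E(\Theta)$ and $\|\tilde\Theta\|\le C_H$.
\item If $S$ is admissible for $(\Theta,\Lambda)$, it is admissible for $(\tilde\Theta,\Lambda)$. With $G=G(\Theta,\Lambda,S)$ and $\tilde G=G(\tilde\Theta,\Lambda,S)$,
\[
\|\tilde G\|\le\|G\|+\|\Theta\|\,\|G^b\|,\qquad \|\Lambda\|\le C_H(1+\|\tilde G\|).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
In this proof, ``bounded'' means bounded in terms of $H$ and the problem. The weights $W_l=Z_l+E_{3,l}$ are bounded.

1. If $\lambda_2>0$, then $U$ is bounded. If $\lambda_1>0$, then $b$ is bounded, and induction on $l$ using $E_{1,l}$ and $E_{2,l}$ bounds $U$.

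Let $\lambda_1=\lambda_2=0$. The shift moves no entry across $0$, so $\sigma(\tilde U_l)=\sigma(U_l)-\sigma(t_l)1_m^\T$. Substitution gives $E(\tilde\Theta)=E(\Theta)$. Since $\sigma(t_L)=0$, we have $\tilde V_L=V_L$, and $\cF$ is unchanged. If $e$ is a difference of two coordinate vectors of $\R^m$, then
\[
\|U_le\|\le\|W_l\|\,\|V_{l-1}e\|+2H,\qquad \|V_le\|\le\|U_le\|+2H .
\]
By induction, differences of entries within a row of $U_l$ are bounded. Each row of $\tilde U_l$ contains $0$ in its convex hull and is therefore bounded, except for the rows of layer $L$ whose shift was replaced by $0$. Such a row is either positive, or negative with $\alpha>0$. In both cases it is bounded, because $\sigma(U_L)=V_L-E_{2,L}$ is.

Thus $\tilde U$ is bounded in every case. Then $E_2$ bounds $\tilde V$, and $E_1$ bounds $\tilde b$.

2. Let $\lambda_1=\lambda_2=0$. A row with a positive shift has all slopes equal to $1$ and stays nonnegative. A row with a negative shift has all slopes equal to $\alpha$ and stays nonpositive. So $S$ remains admissible. In \eqref{eq:G} only the $W$ blocks change, and $\tilde G^W_l=G^W_l-G^b_l\sigma(t_{l-1})^\T$. Since $\|t_l\|\le\|U_l\|$, the first inequality follows. These claims are trivial if $\tilde\Theta=\Theta$.

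Finally, solve \eqref{eq:G} at $\tilde\Theta$ for $\Lambda_{2,L},\Lambda_{1,L},\Lambda_{2,L-1},\dots,\Lambda_{1,1}$ in this order, and then for $\Lambda_3$. All coefficients are bounded, which gives the second inequality.
\end{proof}

The next lemma is a \L ojasiewicz inequality for infeasible points. The exponent $1$ on $\|E\|$ determines the penalty growth that we shall need.

\begin{lemma}\label{lem:loj}
For each $B>0$ there are a nonempty finite set $\cC\subset\R$, an exponent $\theta\in(\frac12,1)$ and a constant $C_B$ such that
\begin{equation}\label{eq:loj}
\dist(\cF(\Theta),\cC)\le C_B\big(\|G(\Theta,\Lambda,S)\|^{1/\theta}+\|E(\Theta)\|\big)
\end{equation}
whenever $\Theta\in\cD$, $\|\Theta\|\le B$, $\|\Lambda\|\le B$ and $S$ is admissible.
\end{lemma}

\begin{proof}
These triples $(\Theta,\Lambda,S)$ form a compact semialgebraic set $\cK$, on which $\cF,E,G$ are continuous and semialgebraic. Consider a semialgebraic curve in $\cK$. Outside finitely many times it is $C^1$, and each entry of $U$ is locally either nonzero or identically zero. Hence $\frac{d}{dt}\sigma(U_l)=S_l\odot\dot U_l$. Also, $\dot Z_l$ is tangent to $\cM_l$. By \eqref{eq:G},
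\begin{equation}\label{eq:chain}
\dot\cF=\langle G,\dot\Theta\rangle-\langle\Lambda,\dot E\rangle .
\end{equation}
So $\cF$ is constant on each connected component of $\cK\cap\{G=0,\ E=0\}$. Let $\cC$ consist of these finitely many values together with $0$. Put $f=\dist(\cF,\cC)$ on $\cK$.

Outside the compact set $\mathcal A=\{f\ge2B\|E\|\}\subset\cK$, inequality \eqref{eq:loj} holds with constant $2B$. For any $t_0>0$, the function $\|G\|^{1/\theta}+\|E\|$ is positive on the compact set $\{f\ge t_0\}$, so \eqref{eq:loj} holds there for every $\theta$, with a suitable constant. It remains to treat $\mathcal A\cap\{0<f<t_0\}$ for some $t_0>0$. Since $f(\mathcal A)$ is semialgebraic, we may assume that it contains $(0,t_0)$; otherwise the remaining set is empty for small $t_0$.

Choose semialgebraically a minimizer of $\|G\|$ on $\mathcal A\cap\{f=t\}$, for $0<t<t_0$. This curve is bounded, so for small $t$ it is a power series in $t^{1/p}$, where we may take $p\ge3$. Thus $\|\dot\Theta(t)\|\le Ct^{1/p-1}$. For small $t$ we have $\cF(t)=c_0\pm t$ with a fixed sign and a fixed $c_0\in\cC$. Because $\|E(t)\|\le t/(2B)$, the series of $E(t)$ has no term of order less than $1$. So $\dot E(t)$ has a limit of norm at most $1/(2B)$ as $t\downarrow0$. Now \eqref{eq:chain} gives, for small $t$,
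\[
1\le Ct^{1/p-1}\|G(t)\|+\tfrac34 .
\]
By the choice of the curve, $\|G\|\ge cf^{1-1/p}$ on $\mathcal A\cap\{0<f<t_0\}$ after decreasing $t_0$. Take $\theta=1-1/p$.
\end{proof}

\subsection{OrthALM with a Penalty Floor}

The augmented Lagrangian is
\begin{equation}\label{eq:AL}
\cL_\beta(\Theta,\Lambda)=\cF(\Theta)+\langle\Lambda,E(\Theta)\rangle+\frac\beta2\|E(\Theta)\|^2
=\cF(\Theta)+\frac{\|\Lambda+\beta E(\Theta)\|^2-\|\Lambda\|^2}{2\beta}.
\end{equation}
A \emph{sweep} minimizes $\cL_\beta(\cdot,\Lambda)$ globally over the blocks $W,Z,b,V,U$, in this order, subject to $Z_l\in\cM_l$. The terms $\frac{\mu_1}2\|Z-Z^{\rm old}\|^2$ and $\frac{\mu_2}2\|U-U^{\rm old}\|^2$ are added in the $Z$ and $U$ updates. Ties may be broken arbitrarily. Each update separates over the layers and has a closed form \cite{wx}, also when $\lambda_1=\lambda_2=0$.

For inner iterates $\Theta^{(j)}$, let $\Delta_j$ denote the increment in sweep $j$, and put
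\[
\delta_j=\|\Delta_j\Theta\|,\qquad d_j=\|(\Delta_jZ,\Delta_jb,\Delta_jV,\Delta_jU)\|,\qquad \rho_j=1+\|\Theta^{(j)}\| .
\]
The inner loop stops at the first $j\ge1$ such that
\begin{equation}\label{eq:stop}
\beta\rho_jd_j\le\epsilon .
\end{equation}
The test in \cite{wx} is $\sqrt{L_{\max}}\,d_j\le\epsilon$, where the constant $L_{\max}$ involves $1/\lambda_1$ and $1/\lambda_2$. When $\lambda_1,\lambda_2>0$, all results of Section~\ref{sec:conv} hold for that test too, as explained after Lemma~\ref{lem:apriori}.

\begin{algorithm}[ht]
\caption{OrthALM with a penalty floor}\label{alg}
\begin{algorithmic}[1]
\REQUIRE feasible $\Theta^0$; $\hat c\ge\cF(\Theta^0)$; $\Lambda^0$; $\beta_0,\epsilon_0,\mu_1,\mu_2>0$; $\eta_1,\eta_2,\eta_4\in(0,1)$; $\eta_3>1$; $\gamma,\nu\ge0$; $R_0=0$.
\FOR{$k=1,2,\dots$}
\STATE put $(\beta,\Lambda,\epsilon)=(\beta_{k-1},\Lambda^{k-1},\epsilon_{k-1})$; take $\Theta^{(0)}=\Theta^{k-1}$ if $\cL_\beta(\Theta^{k-1},\Lambda)\le\hat c$, and otherwise \emph{restart} with $\Theta^{(0)}=\Theta^0$;
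\STATE perform sweeps until \eqref{eq:stop} holds, and call the result $\Theta^k$;
\STATE put $E^k=E(\Theta^k)$, $\Lambda^k=\Lambda+\beta E^k$ and $R_k=\max_{a,l}\|E^k_{a,l}\|$;
\STATE put $\epsilon_k=\eta_4\epsilon$, $\gamma_k=\gamma k^2\epsilon_k^{-1-\nu}$ and
\[
\beta_k=\begin{cases}\beta,&\text{if }R_k\le\eta_1R_{k-1}\text{ and }\beta\ge\gamma_k,\\
\max\big\{\beta/\eta_2,\ \max_{a,l}\|\Lambda^k_{a,l}\|^{1+\eta_3},\ \gamma_k\big\},&\text{otherwise.}\end{cases}
\]
\ENDFOR
\end{algorithmic}
\end{algorithm}

Always $\beta_k\ge\gamma_k$. For $\gamma=0$, the outer loop is exactly that of \cite{wx}.

\subsection{OrthADMM}

OrthADMM \cite{wx} takes $\lambda_1=\lambda_2=\mu_1=\mu_2=0$ and a fixed $\beta>0$. It obtains $\Theta^k$ from $\Theta^{k-1}$ by one sweep for $\cL_\beta(\cdot,\Lambda^{k-1})$, and then sets $\Lambda^k=\Lambda^{k-1}+\beta E^k$.

\section{Convergence Analysis}\label{sec:conv}

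Throughout this section $\lambda_1,\lambda_2\ge0$. The floor is not needed until Theorem~\ref{thm:main}.

\subsection{Well-definedness and Cost of Step 3 of Algorithm~\ref{alg}}

Within an outer iteration we write $\beta,\Lambda,\epsilon$ as in step~2, and $\ell_j=\cL_\beta(\Theta^{(j)},\Lambda)$. Step~2 ensures $\ell_0\le\hat c$, and no block update increases $\cL_\beta$. We use $\beta\ge\beta_0$ without comment.

\begin{lemma}\label{lem:apriori}
In every outer iteration, $\|\Lambda\|^2\le C\beta$. At the start of the inner loop and after every block update,
\[
\cF\le C,\qquad |\cL_\beta|\le C,\qquad \|\Lambda+\beta E\|\le C\sqrt\beta,\qquad \|E\|\le C/\sqrt\beta,\qquad\|W\|\le C .
\]
\end{lemma}

\begin{proof}
Let $p$ be $0$ or an index with $\beta_p>\beta_{p-1}$. Then $\|\Lambda^p\|^2\le C\beta_p$; for $p>0$ this follows from step~5 and $\eta_3>1$. If iteration $p+1$ is completed, \eqref{eq:AL} and $\cF\ge0$ give $\|\Lambda^{p+1}\|^2\le\|\Lambda^p\|^2+2\hat c\beta_p$. Hence $R_{p+1}\le C/\sqrt{\beta_p}$. If $k>p$ and $\beta_k=\beta_p$, then $R_i\le\eta_1^{i-p-1}R_{p+1}$ for $p<i\le k$, and so
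\[
\|\Lambda^k\|\le\|\Lambda^p\|+\beta_p\sqrt{3L}\sum_{i=p+1}^kR_i\le C\sqrt{\beta_k}.
\]
This proves the first claim. The others follow from \eqref{eq:AL}, $\cL_\beta\le\hat c$ and $W=Z+E_3$.
\end{proof}

In particular, Lemma~\ref{lem:center} applies to all iterates with a single $H$.

Below, we use only two properties of the stopping test: $\beta\rho_jd_j\le C\epsilon$ at the last sweep, and $\beta\rho_jd_j\ge c\epsilon$ at each earlier sweep. The constant $L_{\max}$ of \cite{wx} is at least $\beta^2$, and its definition bounds $L_{\max}/\beta^2$ in terms of $\ell_0+\|\Lambda\|^2/(2\beta)$, $\|\Lambda\|/\beta$ and $1/\beta$. These quantities are bounded by Lemma~\ref{lem:apriori}, which does not depend on the test. For $\lambda_1,\lambda_2>0$, Lemma~\ref{lem:center} also gives $\rho_j\le C$. So the test of \cite{wx} has both properties.

\begin{lemma}\label{lem:grad}
Let a sweep with $\mu_1,\mu_2\ge0$ end at $\Theta$, with increments $\Delta$, and put $M=\Lambda+\beta E(\Theta)$. There is an admissible $S$ for $(\Theta,M)$ such that $G=G(\Theta,M,S)$ satisfies
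\begin{equation}\label{eq:sweep}
\begin{aligned}
G^U_l&=-\mu_2\Delta U_l,\qquad G^Z_l=-\mu_1\Pi_{Z_l}(\Delta Z_l),\qquad G^b_l=\beta(W_l\Delta V_{l-1}-\Delta U_l)1_m,\\
G^V_l&=-\beta\big(\Delta\sigma(U_l)+W_{l+1}^\T\Delta U_{l+1}\big),\\
G^W_l&=-N_lV_{l-1}^\T+(M_{1,l}+N_l)\Delta V_{l-1}^\T-\beta\Delta Z_l .
\end{aligned}
\end{equation}
Here $N_l=\beta(\Delta U_l-W_l\Delta V_{l-1}-\Delta b_l1_m^\T)$, $\Delta V_0=0$, and terms with index $L+1$ are omitted. For sweep $j$ of any inner loop of Algorithm~\ref{alg},
\begin{equation}\label{eq:relerr}
\|G\|+\|\tilde G\|\le C\beta\rho_jd_j .
\end{equation}
\end{lemma}

\begin{proof}
An entry $u$ of $U_l$, with old value $u'$, is a global minimizer of
\begin{equation}\label{eq:g}
g(t)=\frac{\lambda_2}2t^2+\frac\beta2\Big(t-u-\frac{\omega_1}\beta\Big)^2+\frac\beta2\Big(\sigma(t)-\sigma(u)-\frac{\omega_2}\beta\Big)^2+\frac{\mu_2}2(t-u')^2,
\end{equation}
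where $\omega_1,\omega_2$ are the corresponding entries of $M_{1,l},M_{2,l}$. If $u\ne0$, take $s=\sigma'(u)$ and use $g'(u)=0$. If $u=0$, the one-sided derivatives give $\omega_2\le-\omega_1+\mu_2(u-u')\le\alpha\omega_2$. Then $\omega_2\le0$, and the middle term equals $s\omega_2$ for some $s\in[\alpha,1]$. This defines an admissible $S$ and proves the formula for $G^U$.

Expressed through $M$, the optimality conditions of the $W$, $Z$, $b$ and $V$ updates are
\begin{gather*}
(M_{1,l}+N_l)(V_{l-1}-\Delta V_{l-1})^\T+M_{3,l}+\beta\Delta Z_l=0,\qquad \Pi_{Z_l}(\mu_1\Delta Z_l-M_{3,l})=0,\\
G^b_l+\beta(\Delta U_l-W_l\Delta V_{l-1})1_m=0,\qquad G^V_l+\beta\Delta\sigma(U_l)+\beta W_{l+1}^\T\Delta U_{l+1}=0 .
\end{gather*}
They give the rest of \eqref{eq:sweep}. By Lemma~\ref{lem:apriori}, $\|G^W\|\le C\beta\rho_jd_j$, and the other blocks, including $G^b$, have norm at most $C\beta d_j$. Lemma~\ref{lem:center} now gives \eqref{eq:relerr}.
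\end{proof}

The proximal terms guarantee a decrease with modulus $\min\{\beta,\mu_1,\mu_2\}$. We need a modulus proportional to $\beta$. One sweep need not provide it, since an entry of $U$ can jump across the kink for almost no gain. Two consecutive sweeps do provide it.

\begin{lemma}\label{lem:desc}
Every sweep of Algorithm~\ref{alg} satisfies $\delta_j\le C$ and $\|\Delta_jW\|\le C/\sqrt\beta$. If sweep $j$ is not the last of its inner loop, then
\begin{equation}\label{eq:desc}
\beta\delta_j^2\le C(\ell_{j-1}-\ell_{j+1}).
\end{equation}
\end{lemma}

\begin{proof}
Put $h_j=\ell_{j-1}-\ell_j$, so that $0\le h_j\le C$.

\emph{The $W$, $b$ and $V$ updates.} These minimize convex quadratics exactly. Their Hessians give
\begin{equation}\label{eq:quad}
\beta\Big(\|\Delta_jW\|^2+\sum_l\|\Delta_jW_l\,V^{(j-1)}_{l-1}\|^2+\|\Delta_jb\|^2+\|\Delta_jV\|^2\Big)\le2h_j .
\end{equation}
The proximal terms give $\mu_1\|\Delta_jZ\|^2+\mu_2\|\Delta_jU\|^2\le2h_j$. The first two claims follow.

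\emph{The $Z$ update.} After transposing, assume that $Z_l$ has orthonormal columns. Let $Z_l'$ be its old value. The update minimizes $\frac{\beta+\mu_1}2\|Z_l-A\|^2$, where
\[
A=Z_l'+\frac{\Lambda_{3,l}+\beta(W_l-Z_l')}{\beta+\mu_1}.
\]
By Lemma~\ref{lem:apriori}, $\|A-Z_l'\|\le C/\sqrt\beta$. If $\beta$ exceeds a constant $\bar\beta$, the minimizer is therefore the polar factor in $A=Z_lP$, with $P\succeq I/2$. Then
\[
\|Z_l'-A\|^2-\|Z_l-A\|^2=\tr\big((Z_l-Z_l')^\T(Z_l-Z_l')P\big)\ge\tfrac12\|\Delta_jZ_l\|^2 .
\]
For $\beta\le\bar\beta$ we use the proximal term. In both cases $\beta\|\Delta_jZ\|^2\le Ch_j$.

\emph{The $U$ update.} We claim that the function \eqref{eq:g} satisfies
\begin{equation}\label{eq:scalar}
\beta(u-u')^2\le4\big(g(u')-g(u)\big)+12\beta\big(\sigma(u)-\sigma(u')\big)^2 .
\end{equation}
On the two half-lines $g$ is quadratic, with second derivatives $a_+=2\beta+\lambda_2+\mu_2$ and $a_-=(1+\alpha^2)\beta+\lambda_2+\mu_2$. Note that $\beta\le a_-\le a_+\le2a_-$. If $uu'\ge0$, strong convexity on a half-line proves \eqref{eq:scalar}.

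Let $uu'<0$. Put $q=\sqrt a|u|$ and $q'=\sqrt{a'}|u'|$, where $a,a'$ are the second derivatives on the sides of $u,u'$. Since $g'(u)=0$, we have $g(u)-g(0)=-q^2/2$. On the side of $u'$, in the coordinate $x=\sqrt{a'}|t|$, we have $g-g(0)=x^2/2-\zeta x$ for some $\zeta$. Global minimality of $u$ forces $\zeta\le q$. Therefore $g(u')-g(u)\ge(q-q')^2/2$. Let $v_+>0>v_-$ be the numbers $u,u'$. Then $v_+\le|\sigma(u)-\sigma(u')|$ and $|v_-|\le\sqrt2v_++|q-q'|/\sqrt\beta$. Hence
\[
|u-u'|\le(1+\sqrt2)|\sigma(u)-\sigma(u')|+|q-q'|/\sqrt\beta,
\]
and squaring proves \eqref{eq:scalar}.

Summing over entries gives $\beta\|\Delta_jU_l\|^2\le4h_j+12\beta\|\Delta_j\sigma(U_l)\|^2$. By \eqref{eq:sweep}, we also have $\|\Delta_j\sigma(U_l)\|\le\|G^V_l\|/\beta+C\|\Delta_jU_{l+1}\|$. Backward induction on $l$ yields
\begin{equation}\label{eq:U}
\beta\|\Delta_jU\|^2\le Ch_j+C\|G^V\|^2/\beta .
\end{equation}

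\emph{The next sweep.} Keep $M$ and $G$ from sweep $j$, and write $\Delta^+=\Delta_{j+1}$ and $W^+=W^{(j+1)}$. Optimality of the $V$ update in sweep $j+1$ says that $-G^V_L=(\beta+2/m)\Delta^+V_L$ and, for $l<L$,
\begin{align*}
-G^V_l={}&\beta\Delta^+V_l+(\Delta^+W_{l+1})^\T M_{1,l+1}\\
&+\beta(W^+_{l+1})^\T\big(\Delta^+W_{l+1}V_l^{(j)}+\Delta^+b_{l+1}1_m^\T+W^+_{l+1}\Delta^+V_l\big).
\end{align*}
Lemma~\ref{lem:apriori} and \eqref{eq:quad} for sweep $j+1$ give $\|G^V\|^2\le C\beta h_{j+1}$. Together with \eqref{eq:U} and the bounds for the other blocks, this proves \eqref{eq:desc}.
\end{proof}

Since $\rho_j\le\rho_{j-1}+\delta_j\le C\rho_{j-1}$, we obtain
\begin{equation}\label{eq:growth}
\rho_j\le\rho_{j-1}(1+\delta_j/\rho_{j-1})\le\rho_{j-1}\exp(C\delta_j/\rho_j).
\end{equation}
Thus a bound on the relative length $\sum_j\delta_j/\rho_j$ is enough to bound the iterates.

\begin{theorem}\label{thm:well}
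Every inner loop of Algorithm~\ref{alg} stops after finitely many sweeps. For all $k\ge1$,
\begin{equation}\label{eq:outer}
\|\Lambda^k\|\le C,\qquad \|E^k\|\le\frac C{\beta_{k-1}},\qquad \max\big\{\res(\Theta^k,\Lambda^k),\res(\tilde\Theta^k,\Lambda^k)\big\}\le C\epsilon_k+\|E^k\| .
\end{equation}
\end{theorem}

\begin{proof}
Put $\xi_j=\beta\rho_j\delta_j$. If a loop never stops, then $\xi_j\ge c\epsilon$ for all $j$, and \eqref{eq:desc} gives
\[
\sum_j\frac{\delta_j}{\rho_j}=\sum_j\frac{\beta\delta_j^2}{\xi_j}\le\frac C\epsilon .
\]
By \eqref{eq:growth}, $\rho_j$ is bounded. Then $\delta_j\to0$ and $\xi_j\to0$, a contradiction.

At the last sweep, $M=\Lambda^k$, and \eqref{eq:relerr} gives $\|G\|+\|\tilde G\|\le C\epsilon_{k-1}$. This bounds the residuals. Lemma~\ref{lem:center} bounds $\Lambda^k$, and $E^k=(\Lambda^k-\Lambda^{k-1})/\beta_{k-1}$.
\end{proof}

If a sweep has $\xi_j=\beta\rho_j\delta_j\le1$, then $\|M\|\le C$ by \eqref{eq:relerr} and Lemma~\ref{lem:center}. Fix a constant $B$ that bounds these $M$, all $\Lambda^k$ and all recentered iterates. The preceding estimates allow $B$ to be chosen independently of $\Theta^0$, $\gamma$ and $\nu$. Take $\cC$ and $\theta$ from Lemma~\ref{lem:loj}, and define
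\[
\kappa=\frac1\theta-1\in(0,1),\qquad \varphi(\tau)=\dist(\tau,\cC),\qquad \Phi(\tau)=\int_0^\tau\varphi(t)^{-\theta}\,dt .
\]
Since $\cC$ is finite, $\Phi$ is increasing and $|\Phi(\tau)-\Phi(\tau')|\le C|\tau-\tau'|^{1-\theta}$.

\begin{lemma}\label{lem:inner}
If an inner loop performs $J$ sweeps, then
\begin{align}
\sum_{j=1}^J\frac{\delta_j}{\rho_j}&\le C\Big(\Phi(\ell_0)-\Phi(\ell_J)+\frac1{\beta\epsilon}+\frac1{\sqrt\beta}\Big),\label{eq:len}\\
J&\le1+C\big(\max_j\rho_j\big)^2\big(\epsilon^{-2}+\beta\epsilon^{\kappa-1}\big).\label{eq:count}
\end{align}
\end{lemma}

\begin{proof}
Let $1\le j<J$. By \eqref{eq:desc} there is an interval $I_j\subset[\ell_{j+1},\ell_{j-1}]$ of length $c\beta\delta_j^2$ that contains $\ell_j$. Almost every $\tau$ lies in at most two of these intervals. We claim that, for a constant $C_1$,
\begin{equation}\label{eq:band}
\varphi(\tau)\le C_1\big(\xi_j^{1/\theta}+1/\beta\big)\qquad(\tau\in I_j).
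\end{equation}
If $\xi_j>1$, this holds because $|\tau|\le C$. If $\xi_j\le1$, then $\|E(\Theta^{(j)})\|=\|M-\Lambda\|/\beta\le C/\beta$. Hence $|\ell_j-\cF(\Theta^{(j)})|\le C/\beta$. Also $|\tau-\ell_j|\le c\xi_j^2/\beta\le c/\beta$. Now apply Lemma~\ref{lem:loj} at $(\tilde\Theta^{(j)},M,S)$ and use \eqref{eq:relerr}. This proves \eqref{eq:band}.

The set $\mathcal N=\{\varphi\le2C_1/\beta\}$ has measure at most $C/\beta$. Define $\psi=\epsilon$ on $\mathcal N$ and $\psi=\max\{\epsilon,\varphi^\theta\}$ elsewhere. The stopping test gives $\xi_j\ge c\epsilon$, so \eqref{eq:band} implies $\xi_j\ge c\psi$ on $I_j$. Consequently
\[
\sum_{j<J}\frac{\delta_j}{\rho_j}=\sum_{j<J}\frac{\beta\delta_j^2}{\xi_j}\le C\int_{\ell_J}^{\ell_0}\frac{d\tau}{\psi(\tau)}\le C\Big(\frac1{\beta\epsilon}+\Phi(\ell_0)-\Phi(\ell_J)\Big).
\]
For the last sweep, $\delta_J\le d_J+\|\Delta_JW\|\le C/\sqrt\beta$. This proves \eqref{eq:len}. Similarly, since $\theta>1/2$,
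\begin{align*}
\sum_{j<J}\frac1{\rho_j^2}&=\beta\sum_{j<J}\frac{\beta\delta_j^2}{\xi_j^2}\le C\beta\int_\R\frac{d\tau}{\psi(\tau)^2}\\
&\le C\beta\Big(\frac1{\beta\epsilon^2}+\int_0^\infty\frac{dt}{\max\{\epsilon,t^\theta\}^2}\Big)\le C\big(\epsilon^{-2}+\beta\epsilon^{1/\theta-2}\big),
\end{align*}
which proves \eqref{eq:count}.
\end{proof}

For the regularized problem $\rho_j\le C$. So \eqref{eq:count} improves the inner bound $\mathcal O(\beta^2\epsilon^{-2})$ of \cite{wx} for the unmodified algorithm.

\subsection{Convergence of Algorithm~\ref{alg}}

We begin with what holds for every $\gamma\ge0$. For $\gamma=0$ and $\lambda_1,\lambda_2>0$, the following statement contains the convergence theorem of \cite{wx}.

\begin{theorem}\label{thm:sub}
The iterates of Algorithm~\ref{alg} have the following properties.
\begin{enumerate}
\item $\sum_k\|E^k\|\le C$ and $\res(\Theta^k,\Lambda^k)\to0$.
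\item The sequence $(\tilde\Theta^k,\Lambda^k)$ is bounded. Every accumulation point of $\{\tilde\Theta^k\}$ or of $\{\Theta^k\}$ is a KKT point of \eqref{eq:P}.
\item $\cF(\Theta^k)$ converges to a limit $\cF^*$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $p_0=0$, and let $p_1<p_2<\cdots$ be the indices at which the penalty increases. Then $\beta_{p_i}\ge\beta_0\eta_2^{-i}$. By \eqref{eq:outer}, $R_k\le C\eta_2^i$ for $p_i<k\le p_{i+1}$, where $p_{i+1}=\infty$ if there is no further increase. For $p_i<k<p_{i+1}$ we also have $R_k\le\eta_1R_{k-1}$. So the sum of $R_k$ over $p_i<k\le p_{i+1}$ is at most $C\eta_2^i$. With \eqref{eq:outer}, this proves statement~1. Statement~2 follows from Lemma~\ref{lem:center}, \eqref{eq:outer} and the lower semicontinuity of $\res$.

Let $\ell^k_{\rm in}$ and $\ell^k_{\rm out}$ be the first and last values of $\ell_j$ in iteration $k$. For $k\ge2$ we have $\gamma_k\le C\gamma_{k-1}\le C\beta_{k-1}$. Since the multipliers are bounded, step~5 gives $\beta_k\le C\beta_{k-1}$ for all $k$. Therefore
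\[
\cL_{\beta_k}(\Theta^k,\Lambda^k)=\ell^k_{\rm out}+\frac{\beta_{k-1}+\beta_k}2\|E^k\|^2\le\ell^k_{\rm out}+C\|E^k\| .
\]
A restart replaces a value above $\hat c$ by $\cF(\Theta^0)\le\hat c$. So, with or without a restart,
\begin{equation}\label{eq:mono}
\ell^{k+1}_{\rm out}\le\ell^{k+1}_{\rm in}\le\ell^k_{\rm out}+C\|E^k\| .
\end{equation}
The bounded sequence $\ell^k_{\rm out}$ thus has summable increases, and it converges. Finally, $|\ell^k_{\rm out}-\cF(\Theta^k)|\le C\|E^k\|$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Let $\lambda_1,\lambda_2\ge0$ and $\alpha\in[0,1)$, and let the data and the architecture be arbitrary. Run Algorithm~\ref{alg} with $\gamma>0$.
\begin{enumerate}
\item The sequence $\Theta^k$ converges to a KKT point $\Theta^*$ of \eqref{eq:P}, and
\[
\sum_{k\ge1}\|\Theta^k-\Theta^{k-1}\|\le C(1+\|\Theta^0\|),\qquad \res(\Theta^k,\Lambda^k)\le C\eta_4^k\quad(k\ge1).
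\]
\item Let $\eta_2\ge\eta_4$ and $\nu=0$, or more generally $\nu<\kappa$. For each $\epsilon\in(0,1]$, after a total of at most
\[
C(1+\|\Theta^0\|)^2\,\epsilon^{-2}
\]
sweeps, the current outer iterate and all later ones satisfy $\res(\Theta^k,\Lambda^k)\le\epsilon$.
\item If $\nu>0$ and $\hat c>\cF(\Theta^0)$, then $\|\Theta^k-\Theta^*\|=\mathcal O\big(\eta_4^{k\min\{\nu,1-\theta\}}\big)$ as $k\to\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
1. The floor gives $1/\beta_k\le C\epsilon_k^{1+\nu}/(k+1)^2$ for $k\ge0$. By \eqref{eq:outer}, $\|E^k\|\le C\epsilon_k$, and the residual bound follows. By \eqref{eq:mono},
\begin{equation}\label{eq:tele}
\Phi(\ell^{k+1}_{\rm in})-\Phi(\ell^{k+1}_{\rm out})\le\Phi(\ell^k_{\rm out})-\Phi(\ell^{k+1}_{\rm out})+C\epsilon_k^{1-\theta}.
\end{equation}
Add \eqref{eq:len} over all outer iterations. The terms in $\Phi$ telescope by \eqref{eq:tele}, and the series $\sum\epsilon_k^{1-\theta}$, $\sum1/(\beta_k\epsilon_k)$ and $\sum\beta_k^{-1/2}$ are bounded by $C$. Hence the sum of $\delta_j/\rho_j$ over all sweeps of the run is at most $C$.

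A restart resets $\rho$ to $1+\|\Theta^0\|$. So \eqref{eq:growth} gives
\begin{equation}\label{eq:bounded}
\rho_j\le C(1+\|\Theta^0\|)
\end{equation}
for every inner iterate. The sum of $\delta_j$ over all sweeps is therefore at most $C(1+\|\Theta^0\|)$. A jump back to $\Theta^0$ is no longer than the path travelled since the previous start from $\Theta^0$, so restarts at most double this length. Thus $\Theta^k$ has the stated length and converges. Its limit is a KKT point by Theorem~\ref{thm:sub}.

2. We have $\beta_k\le\max\{\beta_{k-1}/\eta_2,C,\gamma_k\}$, and $\eta_2\ge\eta_4$ gives $\gamma_k\ge\gamma_{k-1}/\eta_2$. By induction, $\beta_k\le C\gamma_k$ for $k\ge1$. Since $\nu<\kappa$ and $\epsilon_k$ decreases geometrically,
\[
\beta_k\epsilon_k^{\kappa-1}\le C(k+1)^2\epsilon_k^{\kappa-\nu}\epsilon_k^{-2}\le C\epsilon_k^{-2}\qquad(k\ge0).
\]
By \eqref{eq:count} and \eqref{eq:bounded}, the first $k$ outer iterations use at most
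\[
C(1+\|\Theta^0\|)^2\sum_{i<k}\epsilon_i^{-2}\le C(1+\|\Theta^0\|)^2\eta_4^{-2k}
\]
sweeps. Take the first $k\ge1$ at which the residual bound in statement~1 is at most $\epsilon$.

3. A restart in iteration $k+1$ implies $\hat c<\ell^k_{\rm out}+C\|E^k\|$ and $\ell^{k+1}_{\rm out}\le\cF(\Theta^0)$. Infinitely many restarts would give $\hat c\le\cF^*\le\cF(\Theta^0)$, so there are only finitely many. Lemma~\ref{lem:loj} at $(\tilde\Theta^k,\Lambda^k)$ gives $\varphi(\ell^k_{\rm out})\le C\epsilon_k$. Since $\cC$ is finite, $\cF^*\in\cC$ and $|\ell^k_{\rm out}-\cF^*|\le C\epsilon_k$ for large $k$. Add \eqref{eq:len} over the iterations after the $k$th, and use \eqref{eq:tele} and \eqref{eq:bounded}. For large $k$ this gives
\[
\|\Theta^k-\Theta^*\|\le C(1+\|\Theta^0\|)\Big(\Phi(\ell^k_{\rm out})-\Phi(\cF^*)+\sum_{i\ge k}\big(\epsilon_i^{1-\theta}+\epsilon_i^\nu+\epsilon_i^{1/2}\big)\Big),
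\]
which is $\mathcal O(\epsilon_k^{\min\{\nu,1-\theta\}})$.
\end{proof}

\section{A Nonconvergent Example for OrthDFNs}\label{sec:neg}

The proof of convergence uses the floor only through $\sum_k1/(\beta_k\epsilon_k)<\infty$. We now show that a condition of this kind is necessary. Consider
\begin{equation}\label{eq:ex}
L=m=n_1=n_2=2,\quad X=0,\quad Y=\begin{pmatrix}1&-1\\1.1&0.9\end{pmatrix},\quad 0<\alpha\le0.1,\quad\lambda_1=\lambda_2=0 .
\end{equation}
The range of $\alpha$ includes the value $0.01$ used in the experiments of \cite{wx}. At a KKT point the first output sits at the kink. Accurate inner solves force its slope to keep switching between $1$ and $\alpha$, and a switch from $1$ to $\alpha$ is incompatible with a nearly constant $W_2$.

\begin{theorem}\label{thm:neg}
For the instance \eqref{eq:ex}, the following statements hold from every starting point and every initial multiplier.
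\begin{enumerate}
\item If $\beta_k\epsilon_k\to0$, the iterates $\Theta^k$ of OrthALM do not converge, whatever rule selects $\beta_k\ge\beta_0$. This is the case in Algorithm~\ref{alg} whenever $\gamma=0$ and $\eta_4<\eta_2$.
\item For every $\beta>0$, the iterates of OrthADMM do not converge, and their distance to the set of KKT points does not tend to zero.
\end{enumerate}
\end{theorem}

\begin{proof}
If $\gamma=0$, boundedness of the multipliers gives $\beta_k\le C\eta_2^{-k}$. So $\eta_4<\eta_2$ implies $\beta_k\epsilon_k\to0$.

Suppose that $\Theta^k$ converges in either setting. We drop the index $k$ and write $\beta=\beta_{k-1}$ and $M=\Lambda^k$. Let $d$ be the value of $d_j$ in the sweep that produces $\Theta^k$, and let $S,G$ be given by Lemma~\ref{lem:grad}. Then $\beta^2d\to0$. For OrthALM this follows from \eqref{eq:stop}, and for OrthADMM from the assumed convergence.

By \eqref{eq:sweep}, all blocks of $G$ other than $G^W$ are $\mathcal O(\beta d)$. Then \eqref{eq:G} bounds $M_1$ and $M_2$. Hence $G^W=\mathcal O(\beta d)$ too, and $M_3$ is bounded. Thus
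\begin{equation}\label{eq:small}
\beta G\to0,\qquad \beta E^k=\Lambda^k-\Lambda^{k-1}.
\end{equation}
Since $E^k$ converges, $\beta\ge\beta_0$ and $\Lambda^k$ is bounded, $E^k\to0$. So $W_2$ and $Z_2$ tend to an orthogonal matrix $Q$, and the limit of $U_2$ has equal columns. Below, $k$ is large, and $\sim$ means that the difference tends to zero. For a matrix $A$ with two columns, put $\widehat A=A(1,-1)^\T/2$.

\emph{Step 1: the output layer.} By \eqref{eq:G} and \eqref{eq:small}, the equations
\[
M_{2,2}=Y-V_2,\qquad M_{1,2}=-S_2\odot M_{2,2},\qquad M_{1,2}1_2=0
\]
hold up to $o(1/\beta)$. In the second row, they force the limiting output into $[0.9,1.1]$. Both slopes are then $1$, so that output is $1$. In the first row, a nonzero limiting pre-activation would give equal slopes and hence output $0$, which is impossible for $\alpha>0$. Therefore
\begin{equation}\label{eq:limit}
U_2,\ V_2\to\begin{pmatrix}0&0\\1&1\end{pmatrix}.
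\end{equation}
In particular $M_{2,2}$ converges, so $E^k_{2,2}=o(1/\beta)$ by \eqref{eq:small}. Let $(u_1,u_2)$ and $(s_1,s_2)$ be the first rows of $U_2$ and $S_2$. Then
\begin{equation}\label{eq:row}
s_1(1-\sigma(u_1))-s_2(1+\sigma(u_2))=o(1/\beta).
\end{equation}

We claim that
\begin{equation}\label{eq:gap}
\liminf\beta|u_1|>0 .
\end{equation}
Otherwise, in \eqref{eq:g} for $u=u_1$, pass to a subsequence with $\beta u\to0$ and $\omega_1\to\bar\omega$. We have $\omega_2\to1$ and $\beta(u-u')\to0$. Letting $k\to\infty$ in $\beta(g(\tau/\beta)-g(u))\ge0$ gives $-\bar\omega\tau-\sigma(\tau)+C\tau^2\ge0$ for every $\tau\in\R$. Small $\tau>0$ gives $\bar\omega\le-1$, and small $\tau<0$ gives $\bar\omega\ge-\alpha$. This contradiction proves \eqref{eq:gap}.

Put $a_k=s_1$. Thus $a_k=1$ if $u_1>0$, and $a_k=\alpha$ if $u_1<0$. By \eqref{eq:row}, $s_2\sim s_1$, which excludes $u_1u_2<0$. If $u_1u_2>0$, then $s_1=s_2$, and \eqref{eq:row} contradicts \eqref{eq:gap}. Hence $u_2=0$. With $p=Q^\T(a_k,\,0.1)^\T$, we have shown that
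\begin{equation}\label{eq:step1}
(\widehat U_2)_1=u_1/2,\qquad M_{1,2}\sim-Qp\,(1,-1).
\end{equation}

\emph{Step 2: the hidden layer.} By \eqref{eq:G},
\[
M_{2,1}\sim p\,(1,-1),\qquad M_{1,1}\sim-S_1\odot M_{2,1},\qquad M_{1,1}1_2\sim0 .
\]
We construct a diagonal matrix $D$, with entries $D_i\in[\alpha,1]$, such that
\[
\widehat{\sigma(U_1)}=D\widehat U_1,\qquad \widehat M_{1,1}\sim-Dp .
\]
If $p_i=0$, take any secant slope $D_i\in[\alpha,1]$ that satisfies the first identity. Let $p_i\ne0$. Since $p$ takes only two values, the two slopes in row $i$ of $S_1$ differ by $o(1)$. One entry in that row of $M_{2,1}$ is positive, so by \eqref{eq:adm} its slope belongs to $\{\alpha,1\}$; call it $D_i$. Both pre-activations then lie in the closed half-line on which $\sigma$ has slope $D_i$, and both identities hold in row $i$.

Let $p',D'$ be the values at iteration $k-1$. Since $X=0$, we have $\widehat U_1=-\widehat E_{1,1}$. Also $\widehat V_1=D\widehat U_1+\widehat E_{2,1}$ and $\widehat U_2=W_2\widehat V_1-\widehat E_{1,2}$. By \eqref{eq:small},
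\begin{equation}\label{eq:z}
\beta\widehat V_1\sim z:=D(Dp-D'p')+p-p',\qquad \beta\widehat U_2\sim Q(z+p-p').
\end{equation}

\emph{Step 3: the orthogonality constraint.} Since $\beta M_{1,2}1_2\to0$ and $\beta G^W_2\to0$,
\[
\beta M_{3,2}\sim-\beta M_{1,2}V_1^\T\sim-2\beta\widehat M_{1,2}\widehat V_1^\T\sim2Qpz^\T .
\]
For square orthogonal $Z$, $\Pi_Z(A)=Z(Z^\T A-A^\T Z)/2$. Hence $\beta G^Z_2\to0$ says that $pz^\T-zp^\T\to0$. If $p^\perp$ is $p$ rotated by a right angle, this means
\begin{equation}\label{eq:torque}
\langle p^\perp,z\rangle\to0 .
\end{equation}
Suppose $a_{k-1}=1$ and $a_k=\alpha$. Then $|\langle p^\perp,p'\rangle|=0.1(1-\alpha)\ge0.09$, $\|p\|^2\le0.02$ and $\|p\|\|p'\|\le0.15$. Moreover,
\[
\langle p^\perp,z\rangle=\langle p^\perp,(D^2-\tfrac12I)p\rangle-\langle p^\perp,(DD'-\tfrac12I)p'\rangle-\tfrac32\langle p^\perp,p'\rangle .
\]
Both diagonal matrices here have entries in $[-\frac12,\frac12]$. So $|\langle p^\perp,z\rangle|\ge0.135-0.01-0.075=0.05$. By \eqref{eq:torque}, this switch occurs only finitely often. Therefore $a_k$, and with it $p\neq0$, is eventually constant.

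\emph{Step 4: the contradiction.} Now $z=D(D-D')p$, and \eqref{eq:torque} gives $z\sim\tau_kp$ for scalars $\tau_k$. By \eqref{eq:step1} and \eqref{eq:z}, $\beta u_1/2\sim\tau_ka_k$. The sign of $u_1$ is eventually constant. So by \eqref{eq:gap}, $\tau_k$ eventually has a fixed sign and stays away from zero. Choose $i$ with $p_i\ne0$. Then $D_i(D_i-D_i')\sim\tau_k$, so the increments of $D_i$ eventually have a fixed sign and stay away from zero. This is impossible, since $D_i\in[\alpha,1]$. Hence $\Theta^k$ does not converge in either setting.

It remains to prove the last claim about OrthADMM. The computation leading to \eqref{eq:limit}, with exact equalities, shows that $U_2$ and $V_2$ equal the matrix in \eqref{eq:limit} at every KKT point. If the distance to the KKT set tended to zero, then \eqref{eq:limit} would hold, and $\Delta U_2\to0$. By \eqref{eq:sweep}, $G^V_2$ and $G^U_2$ would tend to zero. For the entry $u_1$, this gives $\omega_2\to1$ with $\omega_1$ bounded. The proof of \eqref{eq:gap} uses nothing else, and \eqref{eq:gap} contradicts $u_1\to0$ because $\beta$ is fixed.
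\end{proof}

\section{Conclusion}\label{sec:end}

When the penalty parameter grows slightly faster than the inverse of the inner tolerance, OrthALM converges to a single KKT point of the training problem, with or without regularization. For $\eta_2\ge\eta_4$ and $\nu=0$, it needs $\mathcal O(\epsilon^{-2})$ closed-form sweeps in total. If the penalty grows more slowly than the inverse tolerance, convergence can fail from every starting point, and OrthADMM can fail for every fixed penalty.

Several questions remain. We have no explicit bound on the complexity constant in terms of depth and width, and no matching lower bound on the number of sweeps. Our example is unregularized and has a repeated input, so it does not decide whether the floor is needed for generic data or when $\lambda_1,\lambda_2>0$. We have not tested the floor numerically.

\end{document}
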